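# SHARP GROWTH CONDITIONS ON THE MODEL HESSIANS IN THE AUGMENTED LAGRANGIAN AFFINE SCALING METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Augmented Lagrangian Affine Scaling (ALAS) method of Wang and Zhang has been analyzed for bounded model Hessians $B_k$ under the CPLD constraint qualification. We determine how fast $B_k$ may grow, assuming locally Lipschitz derivatives and bounded iterates. Let $M_k=\max\{2,\|B_0\|,\dots,\|B_k\|\}$. If $(\log M_K)^{-1}\sum_{k\le K}M_k^{-1}$ is unbounded, for instance if $M_k=o(k)$, then a computable residual of the unchanged method tends to zero along a subsequence. Every accumulation point of that subsequence is stationary for the constraint violation, and is a KKT point if it is feasible and satisfies a local error bound. No weaker monotone bound on $\|B_k\|$ guarantees this. In particular, linear growth can make ALAS fail on a linear program in two variables. For approximate KKT points without any regularity of the constraints, the sharp condition is $\sum M_k^{-2}=\infty$. After one change to the penalty test, both conclusions hold under the classical condition $\sum M_k^{-1}=\infty$.

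**Key words.** augmented Lagrangian, affine scaling, trust region, unbounded Hessian approximations, error bound, global convergence

**AMS subject classifications.** 90C30, 65K05

## 1. Introduction

We study the nonlinear program

$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad c(x)=0,\quad x\ge0,\tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ have locally Lipschitz first derivatives.

The ALAS method of Wang and Zhang [19] combines the augmented Lagrangian trust region method of Wang and Yuan [18] with the scaling of Coleman and Li [5]. A related method is given in [7]. ALAS takes one trust region step per iteration, and it raises the penalty parameter when the predicted reduction is small relative to the constraint violation. For bounded iterates and bounded model Hessians $B_k$, the analysis in [19] yields an accumulation point $x^*$ of one of two kinds. Either $x^*$ is infeasible and stationary for the constraint violation, or it is feasible and is a KKT point provided that the Constant Positive Linear Dependence (CPLD) condition holds there.

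For safeguarded augmented Lagrangian methods with an inner solver, CPLD [1] has since been weakened to cone continuity [3] and to the error bound condition. The latter result is due to Andreani, Haeser, Prado and Secchin [2], and Kanzow and Krüger [10] extend it to composite objectives. These analyses start from subproblems that have been solved to a prescribed stationarity tolerance.

Bounded model Hessians cannot be taken for granted with quasi-Newton updates. Put

$$M_k=\max\{2,\|B_0\|,\dots,\|B_k\|\}.$$

Without constraints, Powell [14] proved that a subsequence of the gradients tends to zero if $M_k=O(k)$. Toint [17] treated convex constraints under the sharp condition

$$\sum_{k=0}^\infty \frac1{M_k}=\infty,\tag{G1}$$

and Yuan [21] allowed unbounded matrices for a fixed composite nonsmooth function. See [6] for an account and [8, 12, 15] for recent work. A two-level augmented Lagrangian method inherits such results from its inner solver. ALAS does not. A large $B_k$ makes the predicted reduction small, so the penalty parameter may rise far from stationarity, and each rise can undo earlier descent.

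We show that this interaction leads to two stronger conditions:

$$\sup_{K}\ \frac1{\log M_K}\sum_{k=0}^K\frac1{M_k}=\infty,\tag{G2}$$

$$\sum_{k=0}^\infty\frac1{M_k^2}=\infty.\tag{G3}$$

Our contributions, all for bounded iterates, are as follows.

First, the convergence result described above holds for the unchanged method with (G2) in place of bounded $B_k$, and with the error bound condition in place of CPLD (Theorem 3.10). For every nondecreasing bound on $\|B_k\|$ that violates (G2), the method can fail on a nondegenerate linear program (Theorem 4.1).

Second, under (G3), a run with $\liminf\|c(x_k)\|=0$ has an approximate KKT accumulation point, however degenerate the constraints are. This covers the Powell symmetric Broyden (PSB) update without any safeguard. Condition (G3) is also sharp (Theorem 4.2).

Third, one change to the penalty test gives both conclusions under (G1), which is again sharp.

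To our knowledge, sharp growth conditions have not been given before for a single-loop augmented Lagrangian method.

Our conclusions concern subsequences. The statement of [19, Theorem 3.13] can be read as covering every accumulation point that satisfies CPLD, but its proof treats only a subsequence with vanishing residual. Example 4.3 shows that the wider reading is false even for constant $B_k$. Theorems 3.5 and 3.8 of [19] also contain statements about all accumulation points, which we do not extend to unbounded $B_k$.

Section 2 recalls the method. Section 3 proves convergence, Section 4 proves sharpness, and Section 5 concludes.

**Notation.** Norms are Euclidean or spectral unless marked otherwise. We write $g=\nabla f$, $A$ for the Jacobian of $c$, and $\Omega$ for the feasible set of (1.1). The values at $x_k$ are $g_k$, $c_k$, $A_k$. The vectors $v^+$ and $v^-$ are the positive and negative parts of $v$, the symbol $\circ$ is the componentwise product, and $e_i$ is a coordinate vector. The letter $C$ denotes positive constants that do not depend on the iteration.

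## 2. The augmented Lagrangian affine scaling method

For $x\ge0$ and $v\in\mathbb R^n$, define $\Phi(x,v)$ by

$$\Phi_i(x,v)=\sqrt{x_i}\,v_i^+-v_i^-.$$

This map is continuous, and positively homogeneous in $v$. A point $x\in\Omega$ is a KKT point of (1.1) exactly when $\Phi(x,g(x)-A(x)^T\lambda)=0$ for some $\lambda$. A point $x\ge0$ is a KKT point of

$$\min\ \|c(x)\|^2\quad\text{s.t.}\quad x\ge0\tag{2.1}$$

exactly when $\Phi(x,A(x)^Tc(x))=0$.

### 2.1. The trust region subproblem

Let $\mathcal L(x;\lambda,\sigma)=f(x)-\lambda^Tc(x)+\frac\sigma2\|c(x)\|^2$, and set

$$\bar g_k=g_k-A_k^T\lambda_k+\sigma_kA_k^Tc_k,\qquad \bar B_k=B_k+\sigma_kA_k^TA_k.$$

The diagonal matrix $D_k$ has $i$-th entry $\sqrt{x_{ki}}$ if $\bar g_{ki}>0$, and $1$ otherwise. We write

$$\chi_k=\|D_k\bar g_k\|=\|\Phi(x_k,\bar g_k)\|.$$

With $q_k(s)=\bar g_k^Ts+\frac12s^T\bar B_ks$, the subproblem is

$$\min_d\ q_k(D_kd)\quad\text{s.t.}\quad\|d\|\le\Delta_k,\quad x_k+D_kd\ge0,\quad d_i=0\text{ if }[D_k]_{ii}=0.\tag{2.2}$$

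For a feasible point $\tilde s_k$ of (2.2), put $s_k=D_k\tilde s_k$ and

$$\mathrm{Pred}_k=-q_k(s_k),\qquad \mathrm{Ared}_k=\mathcal L(x_k;\lambda_k,\sigma_k)-\mathcal L(x_k+s_k;\lambda_k,\sigma_k).$$

In [19] the step attains a fraction $\bar\beta\in(0,1)$ of the optimal reduction in (2.2). We need only the following consequence [19, Lemma 3.2], which a Cauchy step already satisfies:

$$\mathrm{Pred}_k\ge\frac{\bar\beta\chi_k}2\min\Big\{\frac{\chi_k}{\|D_k\bar B_kD_k\|},\ \Delta_k,\ \frac{\chi_k}{\|\bar g_k\|}\Big\}.\tag{2.3}$$

### 2.2. Multipliers and penalty parameters

The multipliers lie in a bounded box $\Lambda=[\lambda_{\min},\lambda_{\max}]$ with $\lambda_{\min}<0<\lambda_{\max}$. A new multiplier at $x_k$ is the projection onto $\Lambda$ of a minimizer of

$$\psi_k(\lambda)=\|\min\{x_k,\ g_k-A_k^T\lambda\}\|^2.\tag{2.4}$$

Section 3 uses only $\lambda_k\in\Lambda$, so it also covers the first-order update allowed in [19].

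ALAS raises the penalty parameter when

$$\mathrm{Pred}_k<\frac\delta{\sigma_k}\min\{\Delta_k\|c_k\|,\ \|c_k\|^2\}.\tag{2.5}$$

By *modified ALAS* we mean the same method with (2.5) replaced by

$$\mathrm{Pred}_k<\delta\min\Big\{\frac{\Delta_k\|c_k\|}{\sigma_k},\ \frac{\|c_k\|^2}{\sigma_k+\|B_k\|}\Big\}.\tag{2.6}$$

### 2.3. Statement of the algorithm

A hat marks a value at the start of an iteration.

**Algorithm 2.1 (ALAS [19]).**

*Step 0.* Choose $x_0\ge0$, a symmetric $B_0$, positive numbers $\hat\sigma_0,R_0,\delta$, and $0<\Delta_0\le\Delta_{\max}$, $\beta\in(0,1)$, $\theta_1,\theta_2>1$, $0<\eta<\eta_1<\frac12$. Compute $\lambda_0\in\Lambda$. For $k=0,1,\dots$ do the following.

*Step 1.* Set $\sigma_k=\hat\sigma_k$, and call the resulting residual $\hat\chi_k$. Stop if $\hat\chi_k=0$ and $c_k=0$. While $\chi_k=0$, multiply $\sigma_k$ by $\theta_1$ and recompute $\bar g_k,D_k,\chi_k$.

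*Step 2.* Find a feasible point $\tilde s_k$ of (2.2) satisfying (2.3), and let $\rho_k=\mathrm{Ared}_k/\mathrm{Pred}_k$.

*Step 3.* If $\rho_k<\eta$, leave $x,\lambda,R,B$ unchanged, set $\hat\sigma_{k+1}=\sigma_k$ and $\Delta_{k+1}=\|\tilde s_k\|/4$, and begin the next iteration. Otherwise set $x_{k+1}=x_k+s_k$.

*Step 4.* If $\|c_{k+1}\|\le R_k$, compute a new $\lambda_{k+1}\in\Lambda$ and set $R_{k+1}=\beta R_k$. Otherwise keep $\lambda$ and $R$. Set $\hat\sigma_{k+1}=\theta_2\sigma_k$ if (2.5) holds, and $\hat\sigma_{k+1}=\sigma_k$ if not. Choose a symmetric $B_{k+1}$.

*Step 5.* Set

$$\Delta_{k+1}=\begin{cases}\min\{\max\{\Delta_k,1.5\|\tilde s_k\|\},\Delta_{\max}\},&\rho_k\ge1-\eta_1,\\ \Delta_k,&\eta_1\le\rho_k<1-\eta_1,\\ \max\{0.5\Delta_k,0.75\|\tilde s_k\|\},&\eta\le\rho_k<\eta_1.\end{cases}$$

If the method stops, $x_k$ is a KKT point of (1.1). If the loop in Step 1 never ends, $x_k$ is a KKT point of (2.1) by [19, Lemma 2.3]. We therefore consider runs with infinitely many iterations, and write $\mathcal S=\{k:\rho_k\ge\eta\}$ for the successful ones.

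## 3. Global convergence

We assume the following throughout this section.

**AS.1** *The functions $f$ and $c$ have locally Lipschitz first derivatives.*

**AS.2** *The sequence $\{x_k\}$ is bounded.*

Unless a statement specifies the method, it applies to both ALAS and modified ALAS.

The growth conditions satisfy (G3) $\Rightarrow$ (G2) $\Rightarrow$ (G1). The second implication holds because $M_K\ge2$. For the first, let $T_k=\sum_{j\le k}1/M_j$. If $T_k\le C\log M_k$ for all $k$, then

$$\sum_kM_k^{-2}\le\sum_k(T_k-T_{k-1})e^{-T_k/C}\le\int_0^\infty e^{-t/C}dt<\infty.$$

Moreover, $M_k=O(\sqrt k)$ implies (G3), and $M_k=o(k)$ implies (G2). The sequence $M_k=k+2$ satisfies (G1) but not (G2).

Parts (i) and (iii) of our first lemma are essentially in [18, 19]. Part (ii) is the source of the logarithm in (G2).

**Lemma 3.1.**

(i) $\sum_{k\in\mathcal S}\mathrm{Ared}_k/\sigma_k<\infty$.

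(ii) *For all $K$,*
$$\sum_{k\in\mathcal S,\,k\le K}\frac{\mathrm{Ared}_k}{1+\sigma_k\|c_k\|^2}\le C\Big(1+\log\frac{\sigma_K}{\sigma_0}\Big).$$

(iii) *If $\sigma_k\to\infty$, then $\|c_k\|$ converges.*

*Proof.* Choose $F$ with $|f(x_k)-\lambda^Tc_k|\le F-1$ for all $k$ and all $\lambda\in\Lambda$. Put $W_k=\mathcal L(x_k;\lambda_k,\sigma_k)+F$ and $u_k=W_k/\sigma_k$. Then

$$1\le W_k\le2F(1+\sigma_k\|c_k\|^2).\tag{3.1}$$

Let $\alpha_k=\mathrm{Ared}_k$ for $k\in\mathcal S$ and $\alpha_k=0$ otherwise, so that $0\le\alpha_k\le W_k$. Let $\xi_k=|(\lambda_{k+1}-\lambda_k)^Tc_{k+1}|$. A multiplier update requires $\|c_{k+1}\|\le R_k$ and multiplies $R_k$ by $\beta$. Hence $\sum\xi_k<\infty$.

The quotient $(\mathcal L(x_{k+1};\lambda_{k+1},\sigma)+F)/\sigma$ decreases in $\sigma$. Therefore

$$u_{k+1}\le\frac{W_k-\alpha_k+\xi_k}{\sigma_k}.\tag{3.2}$$

In particular $0<u_{k+1}\le u_k-\alpha_k/\sigma_k+\xi_k/\sigma_0$. This proves (i) and shows that $u_k$ converges. If $\sigma_k\to\infty$, then $u_k-\frac12\|c_k\|^2\to0$, which gives (iii).

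Inequality (3.2) also gives $u_{k+1}/u_k\le1-\alpha_k/W_k+\xi_k$, and so

$$\alpha_k/W_k\le\log(u_k/u_{k+1})+\xi_k.$$

Sum over $k<K$, and use $u_K\ge1/\sigma_K$, $\alpha_K/W_K\le1$ and (3.1) to obtain (ii). □

**Lemma 3.2.** *Let $N_k=\sigma_k+\|B_k\|$. There are $\kappa_1,\kappa_2,\kappa_3>0$ such that, for all $k$,*

$$\kappa_1\chi_k\min\{\chi_k/N_k,\Delta_k\}\le\mathrm{Pred}_k\le\chi_k\Delta_k+\kappa_2N_k\Delta_k^2,\tag{3.3}$$

$$\Delta_{k+1}\ge\min\{\Delta_k,\ \kappa_3\chi_k/N_k\}.\tag{3.4}$$

*Moreover, $\mathcal S$ is infinite.*

*Proof.* The sequences $D_k,A_k,g_k,c_k,\lambda_k$ are bounded and $\sigma_k\ge\sigma_0$. Thus $\|D_k\bar B_kD_k\|\le CN_k$ and $\|\bar g_k\|\le CN_k$. Now (3.3) follows from (2.3) and the definition of $q_k$.

All iterates and trial points lie in one compact convex set. On it, $\nabla_x\mathcal L(\cdot;\lambda_k,\sigma_k)$ is Lipschitz with constant $C\sigma_k$. Hence

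$$|\mathrm{Ared}_k-\mathrm{Pred}_k|\le CN_k\|\tilde s_k\|^2.$$

If $\Delta_{k+1}<\Delta_k$, then $\rho_k<\frac12$ and $\Delta_{k+1}\ge\|\tilde s_k\|/4$. In that case

$$\kappa_1\chi_k\min\{\chi_k/N_k,\|\tilde s_k\|\}\le\mathrm{Pred}_k\le2CN_k\|\tilde s_k\|^2.$$

So $\|\tilde s_k\|$ is at least a fixed multiple of $\chi_k/N_k$, which proves (3.4).

During consecutive unsuccessful iterations, $\chi_k>0$ and $N_k$ are constant while the radius is divided by at least four each time. By (3.4), this cannot continue forever. □

The next lemma is a form of Powell's counting argument [14].

**Lemma 3.3.** *If $\inf_k\Delta_kM_k>0$, then for $p\in\{1,2\}$ and all $K$,*

$$\sum_{k\le K}M_k^{-p}\le2\sum_{k\in\mathcal S,\,k\le K}M_k^{-p}+C.$$

*Proof.* Let $S_k$ and $U_k$ count the successful and unsuccessful iterations before iteration $k$. Then $\Delta_k\le\Delta_0(3/2)^{S_k}4^{-U_k}$. Distinct unsuccessful iterations have distinct values of $U_k$.

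Let $k$ be unsuccessful. If $U_k<S_k$, match $k$ with the $(U_k+1)$-th successful iteration. That iteration precedes $k$, so its term is at least $M_k^{-p}$. If $U_k\ge S_k$, then $M_k^{-p}\le C\Delta_k\le C(3/8)^{U_k}$, and these terms have a finite sum. □

### 3.1. Bounded penalty parameters

**Theorem 3.4.** *If $\{\sigma_k\}$ is bounded and (G1) holds, then $\liminf_k(\hat\chi_k+\|c_k\|)=0$.*

*Proof.* Suppose not. Then there are $\epsilon>0$ and $k_0$ such that, for $k\ge k_0$, the penalty parameter has a fixed value $\sigma$ and $\chi_k+\|c_k\|\ge2\epsilon$. Also $N_k\le CM_k$.

Let $k\ge k_0$ be successful. The penalty test fails, so with either test

$$\mathrm{Pred}_k\ge\delta\min\{\Delta_k\|c_k\|/\sigma,\ \|c_k\|^2/N_k\}.$$

Use this when $\|c_k\|\ge\epsilon$, and use (3.3) when $\chi_k\ge\epsilon$. We obtain $a_1>0$ with

$$\mathrm{Pred}_k\ge a_1\min\{\Delta_k,1/M_k\}\qquad(k\in\mathcal S,\ k\ge k_0).\tag{3.5}$$

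Comparing (3.5) with the upper bound in (3.3) gives $a_2\in(0,1]$ such that, for these $k$,

$$\Delta_k\le a_2/M_k\quad\Longrightarrow\quad\chi_k\ge a_1/2.\tag{3.6}$$

Now take any $j\ge k_0$, and let $k\ge j$ be the first successful iteration from $j$ on. Then $\chi_j=\chi_k$ and $M_j=M_k$. If $\chi_j\ge a_1/2$, we apply (3.4). Otherwise (3.6) gives $\Delta_{j+1}\ge\Delta_k/2\ge a_2/(2M_j)$. In both cases

$$\Delta_{j+1}\ge\min\{\Delta_j,\ a_3/M_j\}$$

for a fixed $a_3>0$. Since $M_j$ is nondecreasing, induction gives $\inf\Delta_jM_j>0$.

By (3.5), $\mathrm{Ared}_k$ is then at least a fixed multiple of $1/M_k$ for large $k\in\mathcal S$. Lemmas 3.1(i) and 3.3 give $\sum1/M_k<\infty$, contrary to (G1). □

### 3.2. Unbounded penalty parameters

Away from stationarity, the penalty parameter can rise only while it is smaller than $\|B_k\|$.

**Lemma 3.5.** *Suppose that*

$$\sigma_k\to\infty,\qquad\liminf_k\hat\chi_k>0,\qquad\|c_k\|/\hat\chi_k\to0.\tag{3.7}$$

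*This is impossible for modified ALAS. For ALAS, there is $a>0$ such that, for all large $k$, we have $\sigma_k=\hat\sigma_k$, $\chi_k=\hat\chi_k$ and*

$$\sigma_k\le CM_k,\qquad\Delta_k\ge\frac a{M_k},\qquad\mathrm{Pred}_k\ge\frac{a\chi_k}{M_k}.$$

*Proof.* For large $k$ the loop in Step 1 is not entered, so the hats may be dropped. By (3.7), we eventually have $\kappa_1\chi_k\ge\delta\|c_k\|/\sigma_k$ and $\kappa_1\chi_k^2\ge2\delta\|c_k\|^2$. Then (3.3) gives

$$\mathrm{Pred}_k\ge\delta\min\{\Delta_k\|c_k\|/\sigma_k,\ 2\|c_k\|^2/N_k\}.$$

So (2.6) eventually fails. For modified ALAS this contradicts $\sigma_k\to\infty$.

For large $k$, test (2.5) can hold only if $N_k>2\sigma_k$, that is, $\sigma_k<\|B_k\|$. Hence $\sigma_{k+1}\le\max\{\sigma_k,\theta_2M_k\}$. It follows that $\sigma_k\le CM_k$ and $N_k\le CM_k$. Since $\chi_k$ is bounded away from zero, (3.4) gives the bound on $\Delta_k$ by induction. The bound on $\mathrm{Pred}_k$ then follows from (3.3). □

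**Theorem 3.6.** *Suppose that $\sigma_k\to\infty$, and let $c_\infty=\lim\|c_k\|$. The following hold for ALAS.*

(a) *If $c_\infty>0$ and (G1) holds, then $\liminf\hat\chi_k/\hat\sigma_k=0$.*

(b) *If $c_\infty=0$ and (G2) holds, then $\liminf\hat\chi_k/(1+\hat\sigma_k\|c_k\|^2)=0$.*

(c) *If $c_\infty=0$ and (G3) holds, then $\liminf\hat\chi_k=0$.*

*For modified ALAS, (a)–(c) hold without the growth conditions.*

*Proof.* In each case, suppose that the quantity in question is at least $\epsilon>0$ for large $k$. Since $\hat\sigma_k\ge\sigma_{k-1}\to\infty$, condition (3.7) holds. This settles the claim for modified ALAS.

For ALAS, Lemma 3.5 shows that Lemma 3.3 applies and that $\mathrm{Ared}_k\ge\eta a\chi_k/M_k$ for large $k\in\mathcal S$.

In case (a), $\mathrm{Ared}_k/\sigma_k\ge\eta a\epsilon/M_k$. Lemmas 3.1(i) and 3.3 contradict (G1).

In case (b), $\mathrm{Ared}_k/(1+\sigma_k\|c_k\|^2)\ge\eta a\epsilon/M_k$. Lemmas 3.1(ii) and 3.3, together with $\sigma_K\le CM_K$, give $\sum_{k\le K}1/M_k\le C\log M_K$ for all $K$. This contradicts (G2).

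In case (c), $\mathrm{Ared}_k/\sigma_k\ge\eta a\epsilon/(CM_k^2)$. Lemma 3.1(i) and Lemma 3.3 with $p=2$ contradict (G3). □

### 3.3. Optimality of accumulation points

**Definition 3.7.** Let $x^*\in\Omega$. The *error bound* holds at $x^*$ if there is $\kappa>0$ with

$$\operatorname{dist}(x,\Omega)\le\kappa\|c(x)\|\quad\text{for all }x\ge0\text{ near }x^*.$$

The point $x^*$ is an *approximate KKT (AKKT) point* if there are $z_k\to x^*$, $\mu_k\in\mathbb R^m$ and $\nu_k\ge0$ with

$$g(z_k)-A(z_k)^T\mu_k-\nu_k\to0,\qquad\min\{z_k,\nu_k\}\to0.$$

Under AS.1, CPLD implies quasinormality [4], which implies the error bound [2]. The error bound is strictly weaker than CPLD, as $c(x)=(x_1-1,(x_1-1)^2)$ shows. An AKKT point is a KKT point under cone continuity, which is also weaker than CPLD [3].

Theorem 3.6(b) controls only a relative residual. In addition, a small $\chi_k$ allows $\bar g_{ki}$ to be large when $x_{ki}$ is small but positive. We therefore do not argue through bounded multipliers, as [2, 10] do. We use the following lemma, which is proved in the appendix.

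**Lemma 3.8.** *Let the error bound hold at $x^*\in\Omega$. Let $A(x^*)d^*=0$, with $d_i^*\ge0$ whenever $x_i^*=0$. If $z_k\in\Omega$ and $z_k\to x^*$, then there are $d_k\to d^*$ such that, for large $k$,*

$$A(z_k)d_k=0,\qquad d_{ki}\ge-C\sqrt{z_{ki}}\quad(i=1,\dots,n).$$

**Lemma 3.9.** *Consider any sequences with $0\le x_k\to x^*\in\Omega$, $\lambda_k\in\Lambda$ and $\sigma_k>0$. Define $\bar g_k$ and $\chi_k$ as in Section 2.1, and suppose that*

$$\chi_k/(1+\sigma_k\|c_k\|^2)\to0.\tag{3.8}$$

(a) *If $\chi_k\to0$, then $x^*$ is an AKKT point.*

(b) *If $c$ is real analytic near $x^*$ or semialgebraic, then $\chi_k\to0$.*

(c) *If the error bound holds at $x^*$, then $\chi_k\to0$ and $x^*$ is a KKT point of (1.1).*

*Proof.* Put $\mu_k=\lambda_k-\sigma_kc_k$, so that $\bar g_k=g_k-A_k^T\mu_k$.

(a) Take $z_k=x_k$ and $\nu_k=\bar g_k^+$. Then $\bar g_k-\nu_k\to0$, and $\nu_{ki}\to0$ whenever $x_i^*>0$.

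(b) Let $H(y)=\|c(y\circ y)\|^2$, and let $y_k$ be the componentwise square root of $x_k$. Since $\|y_k\circ\bar g_k\|\le C\chi_k$, we have

$$\sigma_k\|\nabla H(y_k)\|=4\|y_k\circ\sigma_kA_k^Tc_k\|\le C(\chi_k+1).$$

The Łojasiewicz inequality for analytic or $C^1$ semialgebraic functions [11, 13] states that $H^\theta\le C\|\nabla H\|$ near a zero of $H$, for some $\theta\in(0,1)$. Hence

$$\sigma_k\|c_k\|^2\le CH(y_k)^{1-\theta}(\chi_k+1).$$

Together with (3.8) and $H(y_k)\to0$, this gives $\sigma_k\|c_k\|^2\to0$, and so $\chi_k\to0$.

(c) Let $z_k$ be a point of $\Omega$ nearest to $x_k$, and let $v_k=x_k-z_k$. For large $k$, we have $\|v_k\|\le\kappa\|c_k\|\le1$ and $A_kv_k=c_k+O(\|c_k\|^2)$. Thus

$$\bar g_k^Tv_k\ge\tfrac12\sigma_k\|c_k\|^2-C\|c_k\|.$$

For an upper bound, use $v_{ki}\le\min\{x_{ki},\|v_k\|\}\le\sqrt{x_{ki}\|v_k\|}$ when $\bar g_{ki}>0$, and $|v_{ki}|\le\sqrt{\|v_k\|}$ otherwise. This gives $\bar g_k^Tv_k\le\chi_k\sqrt{n\|v_k\|}$. Consequently

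$$\sigma_k\|c_k\|^{3/2}\le C\big(\chi_k+\|c_k\|^{1/2}\big).$$

By (3.8), $\chi_k=o(1+\sigma_k\|c_k\|^{3/2})$. It follows that $\sigma_k\|c_k\|^{3/2}\to0$, and hence

$$\chi_k\to0,\qquad(\|\mu_k\|+\|\bar g_k\|)\,\|v_k\|^{1/2}\to0.\tag{3.9}$$

Take any $d^*$ as in Lemma 3.8, with the corresponding $d_k$. Since $A(z_k)d_k=0$, (3.9) gives

$$\bar g_k^Td_k=g_k^Td_k-\mu_k^T(A_k-A(z_k))d_k\to g(x^*)^Td^*.$$

On the other hand, $\sqrt{z_{ki}}\le\sqrt{x_{ki}}+\|v_k\|^{1/2}$, so

$$\bar g_k^Td_k\ge-\chi_k\|d_k\|-C\sum_i\bar g_{ki}^+\sqrt{z_{ki}}\ge-C\big(\chi_k+\|\bar g_k\|\|v_k\|^{1/2}\big).$$

The right side tends to zero. Thus $g(x^*)^Td^*\ge0$ for every linearized feasible direction $d^*$, and Farkas' lemma shows that $x^*$ is a KKT point. □

The main result is stated in terms of the computable residual

$$E_k=\frac{\hat\chi_k+\|c_k\|}{1+\hat\sigma_k\|c_k\|^2}.$$

**Theorem 3.10.** *Assume AS.1–AS.2. Consider an infinite run of ALAS satisfying (G2), or of modified ALAS satisfying (G1). Then $\liminf E_k=0$. Let $x^*$ be any accumulation point of any subsequence along which $E_k\to0$.*

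(i) *The point $x^*$ is a KKT point of (2.1).*

(ii) *If $\{\sigma_k\}$ is bounded, then $x^*$ is a KKT point of (1.1).*

(iii) *If $x^*$ is feasible and satisfies the error bound, then it is a KKT point of (1.1).*

(iv) *If $x^*$ is feasible, and $c$ is real analytic near $x^*$ or semialgebraic, then $x^*$ is an AKKT point.*

*Suppose in addition that $\liminf\|c_k\|=0$ and, in the case of ALAS, that (G3) holds. Then $\liminf(\hat\chi_k+\|c_k\|)=0$, and some accumulation point is an AKKT point.*

*Proof.* Theorems 3.4 and 3.6(a),(b) give $\liminf E_k=0$. Pass to a subsequence with $E_k\to0$, $x_k\to x^*$ and $\lambda_k\to\lambda^*$.

Statement (i) is trivial if $x^*$ is feasible. Otherwise $E_k\to0$ forces $\hat\sigma_k\to\infty$ and $\hat\chi_k/\hat\sigma_k\to0$. Homogeneity and continuity of $\Phi$ then give $\Phi(x^*,A(x^*)^Tc(x^*))=0$.

In (ii), $\hat\chi_k+\|c_k\|\to0$. So $x^*\in\Omega$ and $\Phi(x^*,g(x^*)-A(x^*)^T\lambda^*)=0$.

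Statements (iii) and (iv) follow from Lemma 3.9 applied with $\hat\sigma_k$. The last assertion follows from Theorems 3.4 and 3.6(c) and Lemma 3.9(a). □

Standard norm estimates verify the growth conditions for two common updates. For $k\in\mathcal S$, let $y_k=g_{k+1}-g_k-(A_{k+1}-A_k)^T\lambda_{k+1}$.

**Corollary 3.11.** *Under AS.1–AS.2, all growth conditions required in Theorem 3.10 hold for*

(a) *ALAS with the PSB update;*

(b) *modified ALAS with $B_0\succ0$ and the BFGS update, skipped unless $y_k^Ts_k\ge\zeta\|y_k\|^2>0$ for a fixed $\zeta>0$.*

*Proof.* Since $\lambda_{k+1}\in\Lambda$, we have $\|y_k\|\le C\|s_k\|$, whatever the size of $\sigma_k$. With $P=I-s_ks_k^T/\|s_k\|^2$, the PSB update is $B_{k+1}=PB_kP+Y$, where

$$Y=\frac{y_ks_k^T+s_ky_k^T}{\|s_k\|^2}-\frac{(y_k^Ts_k)s_ks_k^T}{\|s_k\|^4}.$$

Because $PYP=0$, the two summands are orthogonal in the Frobenius inner product. Hence $\|B_{k+1}\|_F^2\le\|B_k\|_F^2+C$ and $M_k=O(\sqrt k)$.

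In (b), a performed update satisfies $0\prec B_{k+1}\preceq B_k+y_ky_k^T/(y_k^Ts_k)$. So $\|B_{k+1}\|\le\|B_k\|+1/\zeta$ and $M_k=O(k)$. □

## 4. Sharpness of the growth conditions

In this section $\{b_k\}$ is a nondecreasing sequence with $b_k\ge2$. We use the values from the experiments in [19],

$$\Delta_0=1,\qquad\hat\sigma_0=\delta=\theta_2=10,$$

and leave the other parameters arbitrary. In every example the multipliers come from (2.4), the subproblems are solved exactly, and the loop in Step 1 is never entered. The matrices are worst-case choices and do not come from a particular quasi-Newton formula.

**Theorem 4.1.** *Suppose that $\sum_{k\le K}1/b_k\le C_0\log b_K$ for all $K$. Then for some $\epsilon>0$ there is a run of ALAS on*

$$\min\ \epsilon x_1\quad\text{s.t.}\quad x_2-1=0,\quad x\ge0\tag{4.1}$$

*with $B_k\succ0$, $M_k\le b_k$, bounded iterates and $c_k\to0$, such that no accumulation point is a KKT point. If $\sum1/b_k<\infty$, the same holds for modified ALAS.*

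*Proof.* Let $\epsilon=\min\{1,(48C_0\log10)^{-1}\}$ and write $x=(p,1+c)$. The only KKT point is $(0,1)$. We start at $(3,1)$ and will keep $1\le p\le3$ and $c\ge0$.

At such points (2.4) gives $\lambda_k=0$. Hence $\bar g_k=(\epsilon,\sigma_kc_k)$ and $D_k\succeq I$. Also $\mathrm{Ared}_k=\mathrm{Pred}_k+\frac12s_k^TB_ks_k$, so all steps are accepted and $\Delta_k\ge1$.

*Prescribing a step.* Let $\|s\|\le1$ and $x_k+s\ge0$, and put $y=-(\epsilon,\sigma_k(c_k+s_2))$. If $y^Ts>0$, then

$$B=\frac{yy^T}{y^Ts}+I-\frac{ss^T}{\|s\|^2}\tag{4.2}$$

is positive definite, with $Bs=y$ and $\|B\|\le1+\|y\|^2/(y^Ts)$. For $B_k=B$, the equation $Bs=y$ says that $\nabla q_k(s)=0$. So $s$ is the exact step.

An *idle step* starts from $c_k=0$ and uses $B_k=b_kI$. It lowers $p$ by $\epsilon/b_k\le\frac12$ and changes neither $c$ nor the penalty parameter.

A *cycle* starts from $c_k=0$ with penalty parameter $\sigma\ge10$. With $u=\sqrt{\epsilon/(4\sigma)}$, it consists of four steps.

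1. Use (4.2) with $s=(-\frac5{16},u)$. Here $y^Ts=\epsilon/16$ and $\|B\|\le17+4\sigma$. Test (2.5) fails because $c_k=0$.

2. Use $B=\sigma^3I$. Then $p$ falls by $\epsilon/\sigma^3$, and $c$ becomes $v=u\sigma^2/(\sigma^2+1)\in[0.99u,u]$. Since $\epsilon^2\le\sigma^2u^2$,
$$\mathrm{Pred}\le\frac{\epsilon^2+\sigma^2u^2}{2\sigma^3}\le\frac{u^2}\sigma.$$
So (2.5) holds, and the penalty parameter becomes $10\sigma$.

3. Use (4.2) with $s=(\frac12,-\frac v2)$. Here $y^Ts=\frac52\sigma v^2-\frac\epsilon2\ge\frac\epsilon{10}$ and $\|B\|\le11+63\sigma$.

4. Use (4.2) with $s=(-\frac1{16},-\frac v2)$. Here $y^Ts=\epsilon/16$ and $\|B\|\le17$.

In the last two steps, $\mathrm{Pred}=\frac12s^T\bar Bs\ge\frac54\sigma v^2>v^2/\sigma$, so (2.5) fails. A cycle therefore returns to $c=0$, multiplies the penalty parameter by ten, and raises $p$ by $\frac18-\epsilon/\sigma^3\ge\frac1{16}$. All its matrices have norm at most $\sigma^3$.

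Whenever $c_k=0$, take an idle step if $p_k>2$ and start a cycle otherwise. Cycles then start with $\frac32<p\le2$, so $p$ stays in $[1,3]$. We also have $c_k\to0$, since $u$ decreases geometrically from one cycle to the next.

It remains to check that $M_k\le b_k$. If the $j$-th cycle starts at iteration $k$, then $\sigma_k=10^j$ and

$$2\ge p_k\ge3+\frac{j-1}{16}-\epsilon\sum_{i<k}\frac1{b_i}.$$

Hence $j/16\le\epsilon C_0\log b_k$. By the choice of $\epsilon$, this gives $b_k\ge10^{3j}=\sigma_k^3$, as required.

If $\sum1/b_k<\infty$, choose $\epsilon\le1$ with $\epsilon\sum1/b_k<1$ instead. Only idle steps occur, and neither penalty test ever holds. This last case is the classical failure through summable steps; compare [17]. □

Problem (4.1) has analytic data and linearly independent active gradients at every feasible point. A bound $M_k\le b_k$ therefore guarantees the first part of Theorem 3.10, for all ALAS runs satisfying AS.1–AS.2, if and only if $\{b_k\}$ satisfies (G2).

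The next theorem does the same for (G3) and the last assertion of Theorem 3.10. It uses a function whose critical values fill an interval. Such functions go back to Whitney [20], and the construction by sums follows Grinberg [9].

**Theorem 4.2.** *Suppose that $\sum b_k^{-2}<\infty$. Then there are a problem satisfying AS.1, with $n=6$ and $m=1$, and a run of ALAS with $M_k\le b_k$, bounded iterates and $c_k\to0$, such that no accumulation point is an AKKT point.*

*Proof.* Replacing $b_k$ by $\min_{j\le k}10^{k-j}b_j$ preserves monotonicity and the convergence of $\sum b_k^{-2}$. So we may assume that $b_{k+1}\le10b_k$.

On the Cantor set $\mathcal C=\{3\sum_{j\ge1}a_j4^{-j}:a_j\in\{0,1\}\}$, define

$$\omega\Big(3\sum_ja_j4^{-j}\Big)=\sum_ja_j16^{-j}.$$

Two points that first differ in digit $j$ are at least $2\cdot4^{-j}$ apart. Hence $|\omega(r)-\omega(r')|\le|r-r'|^2$ on $\mathcal C$. By Whitney's extension theorem [16, Chapter VI], a function with this property extends to $\mathbb R$ with a Lipschitz derivative that vanishes on $\mathcal C$.

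For $x=(p,t,y)\in\mathbb R\times\mathbb R\times\mathbb R^4$, let

$$f(x)=\epsilon(p-2)\cos(4\pi t),\qquad c(x)=\sum_{i=1}^42^{i-1}\omega(4y_i).$$

Split each hexadecimal digit of a number $\gamma\in[0,1]$ into four bits. This produces $y(\gamma)\in[0,\frac14]^4$ at which $c=\gamma$ and $\nabla c=0$.

Put

$$\tau_k=\sum_{j\ge k}b_j^{-2},\qquad\Gamma=\max\{3,b_0^2\tau_0\},\qquad\gamma_k=\epsilon(\Gamma\tau_k)^{1/4},$$

where $\epsilon\in(0,1]$ is small enough that $\gamma_0\le1$. Let $B_k=b_ke_1e_1^T$, $p_0=2$ and $x_k=(p_k,t_k,y(\gamma_k))$, with

$$(t_k,\ p_{k+1})=\begin{cases}(\frac12,\ p_k-\epsilon/b_k),&p_k\ge2,\\(\frac14,\ p_k+\epsilon/b_k),&p_k<2.\end{cases}$$

Then $|p_k-2|\le\frac12$, $\|x_{k+1}-x_k\|<1$ and $f(x_k)=\epsilon|p_k-2|$.

Since $A_k=0$, the choice $\lambda_k=0$ minimizes (2.4). We have $\bar g_k=\pm\epsilon e_1$ and $D_k\succeq I$, and $q_k$ depends only on the first coordinate. If $\Delta_k\ge1$, then $x_{k+1}-x_k$ is therefore an exact step, with $\mathrm{Pred}_k=\epsilon^2/(2b_k)$.

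We show by induction that $\Delta_k\ge1$ and

$$\sigma_k\ge\frac{6b_k\gamma_k^2}{\Gamma\epsilon^2}.\tag{4.3}$$

For $k=0$ the right side is at most $6$. If the claim holds at $k$, then

$$\mathrm{Ared}_k\ge-\frac{\epsilon^2}{b_k}+\frac{\sigma_k}2(\gamma_k^2-\gamma_{k+1}^2)\ge-\frac{\epsilon^2}{b_k}+\frac{3b_k}{2\Gamma\epsilon^2}(\gamma_k^4-\gamma_{k+1}^4)=\mathrm{Pred}_k.$$

So the step is accepted and $\Delta_{k+1}\ge1$. If (2.5) holds, then $\sigma_{k+1}=10\sigma_k$, and (4.3) persists because $b_{k+1}\le10b_k$. If (2.5) fails, then

$$\sigma_k\ge20b_k\gamma_k^2/\epsilon^2\ge2b_{k+1}\gamma_{k+1}^2/\epsilon^2,$$

and (4.3) persists because $\Gamma\ge3$.

Thus $\{x_k\}$ is a run of ALAS with $c_k=\gamma_k\to0$. At each accumulation point, $p>0$ and $|\partial f/\partial p|=\epsilon$. Since $c$ does not depend on $p$, such a point is not an AKKT point. □

Finally, the restriction to subsequences in Theorem 3.10 is needed even for constant $B_k$.

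**Example 4.3.** Let $a=\lambda_{\min}-1$ and

$$f(x)=a(x_1+x_2)+x_2(x_3-\tfrac54),\qquad c(x)=x_1+x_2-1.$$

Take $B_k=\operatorname{diag}(\frac1{10},0,0)$ and start from $(1.11,0,\frac32)$. When $x_{k1}>0=x_{k2}$, the function $\psi_k$ is strictly increasing on $[a,\infty)$, so $\lambda_k=\lambda_{\min}$. With $r_k=\sigma_kc_k-1$, we then have

$$\bar g_k=(r_k,\ r_k+x_{k3}-\tfrac54,\ 0).$$

We claim that a run can keep $x_{k2}=0$ and alternate between the states

$$x_{k3}=\tfrac32,\ \ 0<r_k\le1/\sigma_k\quad(k\text{ even}),\qquad x_{k3}=1,\ \ 9<r_k<10\quad(k\text{ odd}).$$

In both states $\bar g_{k2}>0$, so the second variable is fixed in (2.2). The model does not depend on the third variable. Hence

$$s_k=\big(-r_k/(\sigma_k+0.1),\ 0,\ \pm\tfrac12\big)$$

is an exact step. It satisfies $\mathrm{Ared}_k\ge\mathrm{Pred}_k=r_k^2/(2\sigma_k+0.2)$ and $\sigma_kc_{k+1}-1=r_k/(10\sigma_k+1)$.

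For even $k$, we have $\mathrm{Pred}_k<\sigma_k^{-3}<10c_k^2/\sigma_k$. So $\sigma_{k+1}=10\sigma_k$ and $9<r_{k+1}<10$. For odd $k$, we have $\mathrm{Pred}_k>27/\sigma_k>10c_k^2/\sigma_k$. So $\sigma_{k+1}=\sigma_k$ and $0<r_{k+1}\le1/\sigma_{k+1}$. This proves the claim.

It follows that $\sigma_k\to\infty$ and $c_k\to0$, and the odd iterates converge to $(1,0,1)$. The active gradients are linearly independent there, so CPLD holds. The multiplier of the bound $x_2\ge0$ would have to be $-\frac14$, so this accumulation point is not a KKT point.

## 5. Conclusion

For bounded iterates and locally Lipschitz derivatives, the subsequential convergence of ALAS needs neither bounded model Hessians nor CPLD. Among nondecreasing bounds on $\|B_k\|$, condition (G2) is exactly what guarantees the KKT conclusion at feasible limits under the error bound. Condition (G3) is exactly what guarantees an AKKT accumulation point in asymptotically feasible runs without regularity of the constraints. The gap between these conditions and the classical condition (G1) comes from the penalty test, and it closes when (2.5) is replaced by (2.6). We have not examined the numerical effect of that replacement.

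## Appendix. Proof of Lemma 3.8

Let $L$ be a Lipschitz constant of $A$ on a ball around $x^*$ in which the error bound holds. Put $Q=\|d^*\|+1$ and $C_1=2\kappa LQ^2$. Fix a large $k$, write $z=z_k$, and set

$$t_0=\|z-x^*\|^{1/2}+1/k,\qquad t_j=2^{-j}t_0.$$

For large $k$, we have $t_0\le1$, $3C_1t_0\le1$ and $z+t_0d^*\ge0$, and every point within $Qt_0$ of $z$ lies in the ball.

Since $c(z)=0$ and $A(x^*)d^*=0$,

$$\|c(z+t_0d^*)\|\le LQt_0\|z-x^*\|+\tfrac12LQ^2t_0^2\le2LQ^2t_0^2.$$

The error bound gives $d^0$ with $z+t_0d^0\in\Omega$ and $\|d^0-d^*\|\le C_1t_0$.

Suppose that $z+t_jd^j\in\Omega$ and $\|d^j\|\le Q$. The point $z+t_{j+1}d^j$ is the midpoint of two feasible points. It is therefore nonnegative, and Taylor expansion about it gives

$$\|c(z+t_{j+1}d^j)\|\le LQ^2t_j^2/8.$$

The error bound gives $d^{j+1}$ with

$$z+t_{j+1}d^{j+1}\in\Omega,\qquad\|d^{j+1}-d^j\|\le C_1t_j.$$

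Summing these increments shows that $\|d^{j+1}-d^*\|\le3C_1t_0\le1$, so the construction continues.

The vectors $d^j$ converge to a limit $d_k$ with $\|d_k-d^j\|\le2C_1t_j$ and $\|d_k-d^*\|\le3C_1t_0$. In particular $d_k\to d^*$ as $k\to\infty$. Dividing $c(z+t_jd^j)-c(z)=0$ by $t_j$ and letting $j\to\infty$ gives $A(z)d_k=0$. From $z+t_jd^j\ge0$ we get

$$d_{ki}\ge-z_i/t_j-2C_1t_j\quad\text{for all }j.$$

Suppose first that $x_i^*=0$, so that $\sqrt{z_i}\le t_0$. If $z_i=0$, letting $j\to\infty$ gives $d_{ki}\ge0$. Otherwise choose $j$ with $t_j/2<\sqrt{z_i}\le t_j$, which gives $d_{ki}\ge-(1+4C_1)\sqrt{z_i}$.

If $x_i^*>0$, then $z_{ki}$ is bounded away from zero for large $k$, and the required inequality follows from $\|d_k\|\le Q$. □
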